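# Sequential computation of Kendall's tau and its jackknife variance: a conditional lower bound for random samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed dimension, Kendall's tau and its jackknife variance can be computed together in time nearly linear in the sample size $n$. We show that, under the online matrix–vector conjecture, this is no longer possible when the observations arrive sequentially, even if they are independent and identically distributed. Tau can be updated in polylogarithmic time. In contrast, reporting the exact jackknife variance at $K=\lceil n^\kappa\rceil$ equally spaced times requires $n^{1-o(1)}\min(K,\sqrt n)$ operations, and this bound is attained. It holds for every efficiently computable copula whose density is bounded away from zero on some box, and for algorithms that succeed with probability only $n^{-o(1)}$. Under the same assumptions, nearly linear time suffices for an error of $t^{-2}$ after $t$ observations, but not for an error of $t^{-\gamma}$ with $\gamma>5/2$.

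## 1 Introduction

Kendall's tau is often evaluated repeatedly on a growing sample, together with an estimate of its variance. Fixed-width confidence intervals (Sproule, 1985) and anytime-valid inference (Cai et al., 2026) for U-statistics are two examples. For a single sample in fixed dimension $p$, Perreault (2022) computes the multivariate tau of Joe (1990) and its jackknife variance simultaneously in $O(n\log^p n)$ time. In this paper, we ask how much can be gained over rerunning that algorithm each time the estimates are needed. For exact computation, under a standard complexity conjecture and mild conditions on the distribution, no polynomial factor can be gained until there are more than about $\sqrt n$ such times.

Let $c^*(\boldsymbol x,\boldsymbol y):=\mathbb 1(\boldsymbol x<\boldsymbol y)+\mathbb 1(\boldsymbol x>\boldsymbol y)$, where the inequalities are strict in all $p\geqslant2$ coordinates. After $t\geqslant 2$ observations $\boldsymbol X_1,\dots,\boldsymbol X_t$, the concordance counts are $c_i(t):=\sum_{j\leqslant t}c^*(\boldsymbol X_i,\boldsymbol X_j)$, and their mean is $\bar c(t)$. With $\beta:=2^{p-1}/(2^{p-1}-1)$, the estimators considered by Perreault (2022) are

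$$
\hat\tau_p(t)=\frac{\beta\,\bar c(t)}{t-1}+1-\beta,\qquad
\hat\sigma_p^2(t)=\frac{4\beta^2}{t(t-1)^2}\sum_{\substack{i,i'\leqslant t\\|i-i'|\leqslant m}}\{c_i(t)-\bar c(t)\}\{c_{i'}(t)-\bar c(t)\}. \tag{1}
$$

The choice $m=0$ gives the rescaled jackknife variance, and $m>0$ adds serial covariances.

A *sequential algorithm* receives $\boldsymbol X_1,\dots,\boldsymbol X_n$ one at a time. At each *look* $t=\lfloor rn/K\rfloor\geqslant2$, $r\leqslant K$, it must report its answer before receiving the next observation. It is otherwise an arbitrary randomised program on a random-access machine with words of $O(\log n)$ bits. It may know $n$ and the distribution of the data.

Since (1) depends only on ranks, we take the data in $[0,1)^p$. Each coordinate is recorded to $\ell$ binary digits, where $3\log_2n\leqslant\ell=O(\log n)$, and all statistics refer to the recorded values. For a sample from a copula, recording leaves the ranks unchanged with probability $1-O(1/n)$.

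Fast algorithms for a single sample go back to Knight (1966) for $\hat\tau_2$ and Newson (2006) for its jackknife variance. The underlying dominance counts were studied by Bentley (1980) and Chan and Pătraşcu (2010), and Xiao (2017) gave an approximate sequential algorithm for $\hat\tau_2$.

The closest lower bounds that we know of rest on the online matrix–vector (OMv) conjecture of Henzinger et al. (2015). Kara et al. (2019) obtain a square-root cost per update for counting triangles, and Lau and Ritossa (2021) for range updates and queries on planar point sets. In both cases, an adversary chooses the updates. Henzinger et al. (2022) show that a parity version of OMv is hard on average, and deduce lower bounds for counting subgraphs in random dynamic graphs. Our main contribution is a way of hiding such an instance in an ordinary i.i.d. sample from a prescribed distribution, with no weights, no deletions and no control over the order of arrival.

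Section 2 describes sequential algorithms, exact and approximate. Section 3 gives the lower bound. The appendices contain the analysis of the approximate algorithm (Appendix A), an amplification lemma (Appendix B), and an extension to the multi-lag autocorrelation measure of Perreault (2022) for an i.i.d. series (Appendix C). Throughout, $p$ and $m$ are fixed, the exponents $\kappa,\gamma,\varepsilon$ are rational constants, and $\tilde O(\cdot)$ hides powers of $\log n$.

## 2 Sequential computation of $\hat\tau_p$ and $\hat\sigma_p^2$

**Theorem 1.** *Fix $p\geqslant2$ and $m\geqslant0$. There are sequential algorithms with the following total runtimes.*

*(a) For any data, $\hat\tau_p(t)$ is reported exactly for all $2\leqslant t\leqslant n$ in time $\tilde O(n)$.*

*(b) For any data, $\hat\sigma_p^2(t)$ is reported exactly at $K$ looks in time $\tilde O\{n\min(K,\sqrt n)\}$.*

*(c) For i.i.d. data and $\gamma\in[2,3]$, $\hat\sigma_p^2(t)$ is reported within $t^{-\gamma}$ for all $2\leqslant t\leqslant n$, with probability $1-O(1/n)$, in time $\tilde O(n^{\gamma-1})$.*

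Parts (a) and (b) use standard techniques. They show that the lower bound of Section 3 is specific to the variance, and that it is sharp for exact computation.

### 2.1 Concordance counts

Two recorded numbers satisfy $x<y$ exactly when there is a binary word $w$, necessarily unique, such that $x$ begins with $w0$ and $y$ with $w1$. Define $0$–$1$ vectors $\phi(\boldsymbol x)$ and $\psi(\boldsymbol x)$, indexed by tuples $(e,w_1,\dots,w_p)$ with $e\in\{0,1\}$, as follows. The entry of $\phi(\boldsymbol x)$ is one if, for every $k$, $x_k$ begins with $w_k$ followed by $e$. The entry of $\psi(\boldsymbol x)$ is defined in the same way with $1-e$ in place of $e$. Each vector has at most $D:=\ell^p$ nonzero entries, and

$$c^*(\boldsymbol x,\boldsymbol y)=\langle\phi(\boldsymbol x),\psi(\boldsymbol y)\rangle .$$

This is the usual range-tree decomposition. We store only the nonzero entries of vectors and matrices, in balanced search trees.

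Write $\phi_i:=\phi(\boldsymbol X_i)$, $\psi_i:=\psi(\boldsymbol X_i)$ and $\Psi_t:=\sum_{j\leqslant t}\psi_j$. Any single count $c_i(t)=\langle\phi_i,\Psi_t\rangle$ is available in $\tilde O(1)$ time. The sum of the counts increases by $2c_t(t)$ at time $t$, which proves (a).

For the variance, let $\nu_i$ be the number of $i'\leqslant t$ with $|i-i'|\leqslant m$. Expanding (1) gives

$$
\hat\sigma_p^2(t)=\frac{4\beta^2(S_t-R_t)}{t(t-1)^2},\qquad S_t:=\sum_{\substack{i,i'\leqslant t\\|i-i'|\leqslant m}}c_i(t)c_{i'}(t), \tag{2}
$$

where $R_t:=2\bar c(t)\sum_i\nu_ic_i(t)-\bar c(t)^2\sum_i\nu_i$. Since $\nu_i=2m+1$ for all but at most $2m$ indices, $R_t$ is also available in $\tilde O(1)$ time.

The difficulty therefore lies in the integer $S_t$. An error of $t^{-\gamma}$ in $\hat\sigma_p^2(t)$ corresponds to an error of at most $t^{3-\gamma}/4$ in $S_t$. In particular, $\gamma=3$ amounts to exact computation.

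### 2.2 Exact jackknife variance

We have $S_t=\Psi_t^\top A_t\Psi_t$, where

$$A_t:=\sum_{i\leqslant t}B_i,\qquad B_i:=\phi_i\phi_i^\top+\sum_{j=1}^{\min(m,i-1)}(\phi_i\phi_{i-j}^\top+\phi_{i-j}\phi_i^\top).$$

Each observation causes $\tilde O(1)$ unit increments of entries of $A$, followed by $\tilde O(1)$ unit increments of entries of $\Psi$. Evaluating the quadratic form afresh at each look takes $\tilde O(nK)$ time.

For $K>\sqrt n$, we use a heavy–light partition, as is done for triangle counts by Kara et al. (2019). Call an index *heavy* once its row of $A$ has more than $\sqrt n$ nonzero entries. There are $\tilde O(\sqrt n)$ heavy indices $e$. For each, we compute $(A\Psi)_e$ when it becomes heavy and maintain it thereafter.

Incrementing $A_{ef}$ adds $\Psi_e\Psi_f$ to the form and changes at most one stored value. Incrementing $\Psi_e$ adds $2(A\Psi)_e+A_{ee}$, where $(A\Psi)_e$ is either stored or obtained from a row with at most $\sqrt n$ nonzero entries. Each stored value is then corrected by one lookup. The cost is $\tilde O(\sqrt n)$ per observation, which proves (b).

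### 2.3 Approximate jackknife variance

Following Bentley and Saxe (1980), split $\{1,\dots,t\}$ into consecutive blocks whose sizes are the powers of two in the binary expansion of $t$, in decreasing order. A block $\mathcal J$ of size $2^h$ appears when its last observation arrives and remains for at most $2^h$ steps.

When the block appears, halve it repeatedly to obtain $\mathcal J=\mathcal J_0\supset\dots\supset\mathcal J_h$, using the randomised rule of Appendix A. With $\mathcal J_{h+1}:=\emptyset$,

$$
\sum_{i\in\mathcal J}B_i=\sum_{g=0}^h2^gG_g,\qquad G_g:=\sum_{i\in\mathcal J_g}B_i-2\sum_{i\in\mathcal J_{g+1}}B_i. \tag{3}
$$

Given a parameter $T\geqslant1$, we *refresh* $G_g$ when the block appears and then every $\lceil2^{h-g}/T\rceil$ steps. A refresh at time $s$ computes $G_g\Psi_s$ and $\Psi_s^\top G_g\Psi_s$. Until the next refresh, we use the identity

$$
\Psi_t^\top G_g\Psi_t=\frac{2t}{s}\langle G_g\Psi_s,\Psi_t\rangle-\frac{t^2}{s^2}\Psi_s^\top G_g\Psi_s+y^\top G_gy,\qquad y:=\Psi_t-\frac ts\Psi_s, \tag{4}
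$$

and drop its last term. The other two terms are updated in $\tilde O(1)$ time per step. Summing over levels and blocks as in (3) gives an estimate of $S_t$.

Appendix A shows that the total runtime is $\tilde O(nT)$ and that, with probability $1-O(1/n)$, the error in $S_t$ is $\tilde O(t/T)$ for all $t$. By (2), taking $T$ equal to $n^{\gamma-2}$ times a large enough power of $\log n$ proves (c).

## 3 A lower bound for $\hat\sigma_p^2$

### 3.1 Statement

The *OMv conjecture* concerns multiplying an $N\times N$ Boolean matrix by $N$ vectors, each product being due before the next vector is revealed. It states that no algorithm with error probability at most $1/3$ does so in $O(N^{3-\varepsilon})$ time, for any $\varepsilon>0$. Alman and Vassilevska Williams (2026) refuted the 3SUM and APSP hypotheses and some "hinted" variants of OMv. To our knowledge, the OMv conjecture itself remains open. We use it through the following consequence.

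**Fact** (Henzinger et al., 2015, Section 2.2). *Assume the OMv conjecture and let $\varepsilon>0$. No algorithm can preprocess an $N\times N$ Boolean matrix $M$ in polynomial time and then return the Boolean products $u_r^\top Mv_r$ for $N$ successively revealed pairs of vectors, in total time $O(N^{3-\varepsilon})$ and with error probability at most $1/3$.*

Call a copula $F$ *regular* if

1. it dominates a positive multiple of Lebesgue measure on some box with nonempty interior, and
2. it can be evaluated at a dyadic point within any $\delta>0$, in time polynomial in $1/\delta$ and the length of the point's description.

The first condition holds whenever $F$ has a density that is positive and continuous at one point. Examples of regular copulas are the independence copula and the Gaussian copulas with a nonsingular, efficiently computable correlation matrix. These include all the distributions in the benchmark of Perreault (2022) except the co-monotone one, for which $\hat\sigma_p^2=0$ in the absence of ties.

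**Theorem 2.** *Assume the OMv conjecture. Fix $p\geqslant2$, $m\geqslant0$ and a regular copula $F$, and let the observations be i.i.d. from $F$. Let $\kappa\in(0,1]$, $\gamma\in(5/2,3]$,*

$$\theta:=\min(\kappa,\gamma-5/2),\qquad 0<\varepsilon<\theta .$$

*No sequential algorithm has, for all large $n$, probability at least $n^{-\varepsilon/50}$ of reporting $\hat\sigma_p^2(t)$ within $t^{-\gamma}$ at all $K=\lceil n^\kappa\rceil$ looks while using $O(n^{1+\theta-\varepsilon})$ operations.*

The probability is over both the data and the algorithm. For $\gamma=3$, the exponent is $1+\min(\kappa,1/2)$, which matches Theorem 1(b). The two bounds also match whenever $\kappa\leqslant\gamma-5/2$.

The theorem concerns high-precision sequential computation, and does not apply when the whole sample is known in advance. Together with Theorem 1(c), it places the limit of nearly linear time between $\gamma=2$ and $\gamma=5/2$. We do not determine its exact position.

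For the proof, we construct eight coupled samples, each distributed as an i.i.d. sample from $F$. An alternating sum of their statistics $S_t$ reveals a product $u^\top Mv$ modulo two.

### 3.2 Hiding bits in a random sample

Let $n$ be large. Let $N$ be the largest power of two not exceeding $\sqrt n/\log_2^2n$, and set

$$q:=\lfloor n^\theta/8\rfloor,\qquad \lambda:=2\lceil n^{(3-\gamma)/2}\rceil,$$

so that $4n^{3-\gamma}\leqslant\lambda^2\leqslant16n^{1/2-\theta}$. Consecutive looks are at most $2n^{1-\theta}$ apart. We can therefore select looks $n/2\leqslant s_0<\dots<s_q\leqslant n$ with gaps of at least $n^{1-\theta}$. *Period* $0$ is $[1,s_0]$, and period $r\geqslant 1$ is $(s_{r-1},s_r]$.

By regularity, $F=\alpha U+(1-\alpha)F'$, where $\alpha\in(0,1)$ is rational and $U$ is uniform on a dyadic cube. Generate the sample from this mixture and call the observations drawn from $U$ *free*. To describe them, rescale the cube to $[0,1)^p$. Put $L:=[0,1/2)$ and $H:=[1/2,1)$, and cut $L$ into the *slots*

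$$E_{a,s}:=\Big[\frac{4a+s}{8N},\frac{4a+s+1}{8N}\Big),\qquad 0\leqslant a<N,\quad 0\leqslant s\leqslant3 .$$

The recorded digits determine the slot. Some free observations receive a *type* and a *bit*, as follows.

| Type | Bit $0$ | Bit $1$ | Other coordinates |
|---|---|---|---|
| entry $(a,b)$ | $x_1\in E_{a,3}$ | $x_1\in E_{a,1}$ | $x_2\in E_{b,1}$, the rest in $L$ |
| row $a$ | $x_1\in E_{a,0}$ | $x_1\in E_{a,2}$ | all in $H$ |
| column $b$ | $x_2\in E_{b,0}$ | $x_2\in E_{b,2}$ | all in $H$ |

Changing the bit means translating one coordinate between its two slots. Given the type, the position within the slot and the other coordinates, the bit is fair.

Split time into *frames* of $2m+1$ consecutive observations. A frame is *usable* if it lies within one period, all its observations are free, the central one has a type, and the others lie in $H^p$. The frame then takes the type of its centre. Given everything else, the bits of the centres of usable frames are independent and fair.

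To tolerate errors in the output, we need $\lambda$ observations to move together. Let $\Pi$ be the following law on $\{0,1\}^{\lambda^2}$. Order the positions at random and draw $z$ uniformly from $\{\lambda^2/2-\lambda,\dots,\lambda^2/2-1\}$. Set the first $z$ positions to one, the next $\lambda$ to a *common fair bit*, and the rest to zero.

The law $\Pi$ is exchangeable, and its number of ones is uniform on $2\lambda$ values within $\lambda$ of $\lambda^2/2$. By Stirling's formula, each of these values has probability $\Omega(1/\lambda)$ under $\mathrm{Bin}(\lambda^2,1/2)$. Hence the uniform law on $\{0,1\}^{\lambda^2}$ is a mixture $\alpha_0\Pi+(1-\alpha_0)\Pi'$, where $\alpha_0>0$ is an absolute rational constant.

We now designate some observations as *movable*.

- For each $(a,b)$, take the first usable frame of type entry $(a,b)$ in period $0$. Its centre is movable, and its bit is denoted $\mu_{ab}$.
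- For each $a$ and $1\leqslant r\leqslant q$, arrange the usable frames of type row $a$ in period $r$ into groups of $\lambda^2$, ignoring leftovers. Generate the bits of each group from the above mixture. In the first group drawn from $\Pi$, the $\lambda$ centres sharing the common bit are movable, and that bit is denoted $\xi_{ra}$.
- Treat the frames of type column $b$ in the same way, with common bit $\eta_{rb}$.

The *skeleton* $\omega$ consists of all the randomness other than the arrays $\mu,\xi,\eta$. It is *complete* if all the required frames and groups exist.

**Lemma 1.** *The skeleton is complete with probability $1-e^{-\Omega(\log^2n)}$. Given a complete skeleton, the entries of $\mu,\xi,\eta$ are independent fair bits. For the recorded data, the skeleton can be simulated in time polynomial in $n$, up to total variation distance $1/n$.*

*Proof.* A frame within a period is usable with a given entry type with probability $\Theta(N^{-2})$, and with a given row or column type with probability $\Theta(N^{-1})$. Frames are independent. The expected number of frames of each entry type in period $0$ is thus $\Omega(\log^4n)$. That of each row or column type in a later period is $\Omega(n^{1-\theta}/N)=\Omega(\lambda^2\log^2n)$.

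By Chernoff's bound, outside an event of probability $e^{-\Omega(\log^2n)}$, every entry type occurs, and every row or column type has $\Omega(\log^2n)$ groups in every later period. Each group is drawn from $\Pi$ independently with probability $\alpha_0$. A union bound gives the first claim.

The second claim holds because the movable observations are selected without reference to their bits. For the third, the recorded version of $F'$ has at most $2^{p\ell}=n^{O(1)}$ atoms. By regularity, their masses can be approximated to any fixed inverse-polynomial accuracy in polynomial time. All other random choices have explicit rational probabilities. ∎

### 3.3 Recovering a product from the jackknife variance

Fix a complete skeleton and two values of each array, $\mu^0,\mu^1,\xi^0,\xi^1,\eta^0,\eta^1$. For a function $f$ of the sample, let

$$\Delta f:=\sum_{e_1,e_2,e_3\in\{0,1\}}(-1)^{3-e_1-e_2-e_3}f(\mu^{e_1},\xi^{e_2},\eta^{e_3}).$$

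Then $\Delta f=0$ unless $f$ depends on all three arrays.

**Lemma 2.** *For $1\leqslant r\leqslant q$,*

$$
\frac{\Delta S_{s_r}}{2\lambda^2}=\sum_{a,b}(\mu^1_{ab}-\mu^0_{ab})\Big\{\sum_{r'\leqslant r}(\xi^1_{r'a}-\xi^0_{r'a})\Big\}\Big\{\sum_{r'\leqslant r}(\eta^1_{r'b}-\eta^0_{r'b})\Big\}. \tag{5}
$$

*Proof.* The statistic $S_{s_r}$ is the sum of the terms $c^*(\boldsymbol X_i,\boldsymbol X_j)\,c^*(\boldsymbol X_{i'},\boldsymbol X_k)$ over $i,i',j,k\leqslant s_r$ with $|i-i'|\leqslant m$. A term survives $\Delta$ only if it involves a movable entry, a movable row and a movable column observation. In particular, $\boldsymbol X_i$ or $\boldsymbol X_{i'}$ is movable, say $\boldsymbol X_i$.

If $i'\neq i$, then $\boldsymbol X_{i'}$ is in the same frame and lies in $H^p$. Bits only move coordinates within $L$, so the second factor is constant. The first factor depends on at most two arrays, and the term does not survive.

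Thus $i'=i$, and $\boldsymbol X_i,\boldsymbol X_j,\boldsymbol X_k$ are movable observations of the three kinds. A row and a column observation are always discordant, as their first two coordinates show. Hence $\boldsymbol X_i$ is the entry, of type $(a,b)$ say.

Up to exchanging $j$ and $k$, which gives the factor two, $\boldsymbol X_j$ has type row $a'$ and bit $\xi_{r'a'}$, and $\boldsymbol X_k$ has type column $b'$ and bit $\eta_{r''b'}$. From the table, the term equals

$$\{\mathbb 1(a<a')+\mathbb 1(a=a')\mu_{ab}\xi_{r'a'}\}\,\{\mathbb 1(b<b')+\mathbb 1(b=b')\eta_{r''b'}\}.$$

Only $\mathbb 1(a=a',b=b')\mu_{ab}\xi_{r'a}\eta_{r''b}$ survives $\Delta$. For each $r',r''\leqslant r$, there are $\lambda$ choices of $j$ and $\lambda$ choices of $k$, which gives (5). ∎

### 3.4 Proof of Theorem 2

An *$(N,q)$-instance* consists of a matrix $M\in\mathbb F_2^{N\times N}$ and vectors $u_r,v_r\in\mathbb F_2^N$, $1\leqslant r\leqslant q$. A *solver* preprocesses $M$ in time polynomial in $N+q$, and then outputs $u_r^\top Mv_r\in\mathbb F_2$ before seeing the next pair. It *succeeds* if all its outputs are correct. Its *cost* is its maximal runtime after preprocessing. The following lemma is proved in Appendix B.

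**Lemma 3.** *Suppose that a solver of cost $T$ succeeds with probability at least $\delta$ on a uniformly random $(N,q)$-instance. Let $k:=\lceil400/\delta\rceil\leqslant N$ and $N':=\lfloor N/k\rfloor$. Then some solver of cost $O\{\delta^{-2}(T+N^2+qN)\log N\}$ succeeds on every $(N',q)$-instance with probability at least $1-N^{-2}$.*

Suppose that an algorithm $\mathcal A$ contradicts Theorem 2, and stop it whenever it exceeds its time bound. We build a solver from it.

During preprocessing, draw a skeleton and uniform arrays $\mu^0,\xi^0,\eta^0$. If the skeleton is incomplete, give up. As the instance is revealed, set, modulo two and with $u_0=v_0=0$,

$$\mu^1:=\mu^0+M,\qquad \xi_r^1:=\xi_r^0+u_r+u_{r-1},\qquad \eta_r^1:=\eta_r^0+v_r+v_{r-1}.$$

Run eight copies of $\mathcal A$, with independent internal randomness, on the samples given by $(\mu^{e_1},\xi^{e_2},\eta^{e_3})$. Once $(u_r,v_r)$ is known, all eight can be advanced to time $s_r$.

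Convert their outputs to estimates of $S_{s_r}$ by (2). If all eight copies are accurate, we obtain the integer (5) with error at most

$$\frac{8\,n^{3-\gamma}/4}{2\lambda^2}\leqslant\frac14,$$

and so recover it by rounding. The inner sums in (5) telescope modulo two, so its parity is $u_r^\top Mv_r$. Including the computation of $R_t$, the solver has cost $O(n^{1+\theta-\varepsilon})$.

On a uniformly random instance, the six arrays are independent and uniform. Let $f(\omega,\mu,\xi,\eta)$ be the probability that $\mathcal A$ is accurate at all looks on the corresponding sample, with $f:=0$ for incomplete skeletons. Three applications of the Cauchy–Schwarz inequality, one for each array, give

$$\mathbb E\prod_{e_1,e_2,e_3}f(\omega,\mu^{e_1},\xi^{e_2},\eta^{e_3})\geqslant(\mathbb Ef)^8 .$$

By Lemma 1, $\mathbb Ef\geqslant n^{-\varepsilon/50}-e^{-\Omega(\log^2n)}$. After allowing $1/n$ for the simulation of the skeleton, the solver succeeds with probability at least $\delta:=n^{-4\varepsilon/25}/2$.

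Since $N^2+qN=O(n)$, Lemma 3 now gives a solver for arbitrary $(N',q)$-instances, with

$$N'=\Theta\big(n^{1/2-4\varepsilon/25}/\log^2n\big)\quad\text{and cost}\quad\tilde O(n^{1+\theta-17\varepsilon/25}).$$

To answer $N'$ pairs, use $\lceil N'/q\rceil=O(n^{1/2-\theta})$ copies of it, all preprocessed in advance.

To obtain Boolean products, delete each nonzero entry of $M$ independently with probability $1/2$. A Boolean product of zero then has parity zero, and a Boolean product of one has parity one with probability $1/2$. Thus $O(\log n)$ independent repetitions determine all $N'$ products with probability $1-o(1)$.

The total time after preprocessing is

$$\tilde O(n^{3/2-17\varepsilon/25})=\tilde O\{(N')^3n^{-\varepsilon/5}\}=O\{(N')^{3-\varepsilon/5}\}.$$

Other matrix sizes are handled by taking the least $n$ for which $N'$ is large enough and padding with zeros. This contradicts the Fact. ∎

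## Appendix A. Runtime and error analysis

*Halving rule.* We use the self-balancing walk of Alweiss et al. (2021). Its use for halving a sample, and the analysis below, follow Dwivedi and Mackey (2024).

Pair the elements of $\mathcal J_g$ consecutively, and let $V_1,V_2,\dots$ be the differences $B_i-B_{i'}$ over the pairs $(i,i')$. Their Frobenius norms are at most $v:=2(2m+1)D$. Let $C$ be the least power of two exceeding $20v^2\ln n$, and set $W_0:=0$.

At step $j$, compute $z:=\langle W_{j-1},V_j\rangle$ and abort if $|z|>C$. Otherwise, with probability $(1-z/C)/2$, retain $i'$ in $\mathcal J_{g+1}$ and set $W_j:=W_{j-1}+V_j$. With the remaining probability, retain $i$ and set $W_j:=W_{j-1}-V_j$. The final value of $W$ is $G_g$.

Condition on the data and on $\mathcal J_g$. Let $\mathcal E_j$ be the event that the first $j$ steps are completed. For a fixed matrix $Y$, put $Y':=Y-\langle V_j,Y\rangle V_j/C$. Hoeffding's lemma gives

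$$\mathbb E\big(e^{\langle W_j,Y\rangle};\mathcal E_j\big)\leqslant e^{\langle V_j,Y\rangle^2/2}\,\mathbb E\big(e^{\langle W_{j-1},Y'\rangle};\mathcal E_{j-1}\big).$$

As $\|V_j\|^2\leqslant C$, we have $C\|Y'\|^2+\langle V_j,Y\rangle^2\leqslant C\|Y\|^2$. By induction, the left side is at most $e^{C\|Y\|^2/2}$, whence

$$\Pr\big(\mathcal E_j,\ |\langle W_j,Y\rangle|>C\|Y\|/v\big)\leqslant2e^{-C/(2v^2)}\leqslant2n^{-10}. \tag{A.1}$$

Taking $Y=V_{j+1}$ bounds the probability of aborting at each step.

*Error.* In (4), we have $t-s<2^{h-g}/T\leqslant s$, and

$$y=\sum_{s<j\leqslant t}\psi_j-\frac{t-s}s\sum_{j\leqslant s}\psi_j .$$

The coefficients sum to zero, and their squares sum to at most $2(t-s)$. The $\psi_j$ are i.i.d. with norm at most $\sqrt D$, so $\mathbb E\|y\|^2\leqslant2(t-s)D$. The bounded differences inequality, applied to $\|y\|$, gives $\|y\|^2=\tilde O(t-s)$ with probability at least $1-n^{-10}$.

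The vector $y$ depends only on the data, so (A.1) applies with $Y=yy^\top$, whose norm is $\|y\|^2$. With probability $1-O(n^{-10})$, either the walk aborts or

$$2^g|y^\top G_gy|\leqslant2^g\,\tilde O(\|y\|^2)=\tilde O(2^h/T).$$

For $g=h$ no walk is needed, since $G_h$ is a single $B_i$ and has norm at most $v$. There are $O(\log^2n)$ dropped terms at time $t$, each with $2^h\leqslant t$. A union bound over all times, terms and steps of the walks shows that the error is $\tilde O(t/T)$ for all $t$, with probability $1-O(1/n)$.

*Runtime.* Halving a block of size $2^h$ takes $\tilde O(2^h)$ time. The matrix $G_g$ has $\tilde O(2^{h-g})$ nonzero entries and is refreshed $O(2^gT)$ times. A block therefore costs $\tilde O(2^hT)$ over its lifetime. The sizes of all blocks sum to $O(n\log n)$, so the total is $\tilde O(nT)$.

## Appendix B. Supplemental material for Section 3

The proof of Lemma 3 combines the random self-reduction of Blum et al. (1993) with an embedding in a larger random instance, as in Hirahara and Shimizu (2023). Asadi et al. (2022) and Henzinger et al. (2022) give related reductions for OMv.

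*Good instances.* Choose $k$ disjoint sets of $N'$ coordinates. Restricting the matrix and all the vectors of a uniform $(N,q)$-instance to each set gives independent uniform $(N',q)$-instances $I_1,\dots,I_k$.

Let $Z$ be the indicator that the given solver succeeds, and put $\delta_0:=\mathbb EZ\geqslant\delta$. The variables $\mathbb E(Z\mid I_a)-\delta_0$ are projections of $Z-\delta_0$ onto orthogonal subspaces. Hence their variances sum to at most $\mathrm{Var}(Z)\leqslant\delta_0$. For some $a$, Chebyshev's inequality then gives

$$\Pr\{\mathbb E(Z\mid I_a)<\delta_0/2\}\leqslant\frac4{k\delta_0}\leqslant0.01 .$$

Call an $(N',q)$-instance $I$ *good* if $\mathbb E(Z\mid I_a=I)\geqslant\delta/2$ for some $a$. At least 99% of instances are good.

*Solving good instances.* Given $I$, run $\lceil10/\delta\rceil$ independent copies of the solver for each $a$. In each, place $I$ in position $a$, and draw the rest of the matrix and of all the vectors during preprocessing.

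Write the enlarged vectors as $u_r+u_r'$ and $v_r+v_r'$, where the primed parts are drawn in advance. If $\tilde M$ is the enlarged matrix, the required answer differs from the enlarged one by

$$u_r^\top\tilde Mv_r'+(u_r')^\top\tilde Mv_r+(u_r')^\top\tilde Mv_r'.$$

This takes $O(N)$ time to evaluate once $\tilde Mv'_r$ and $(u_r')^\top\tilde M$ have been precomputed. Each copy thus proposes an answer in every round. If $I$ is good, then with probability at least $1-e^{-5}$ some copy is correct in all rounds.

In each round, if the remaining copies agree, output their answer. Otherwise, compute the answer directly in $O(N^2)$ time and discard the copies that were wrong. There are $O(\delta^{-2})$ copies, so there are $O(\delta^{-2})$ direct computations. The resulting solver has cost $O\{\delta^{-2}(T+N^2+qN)\}$. It succeeds on a uniform instance with probability at least $0.99-e^{-5}>0.98$.

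*Arbitrary instances.* Using independent random masks, write $M$, each $u_r$ and each $v_r$ as a sum of two uniformly distributed terms. By trilinearity, the answers are sums of the answers to eight instances, each uniformly distributed. All eight are solved with probability at least $0.84$. A majority vote over $O(\log N)$ independent repetitions completes the proof. ∎

## Appendix C. Multi-lag serial dependence

Perreault (2022, Appendix D) measures the persistence of a univariate series $(Z_i)$ by applying (1) to the overlapping windows $\boldsymbol X_i=(Z_i,\dots,Z_{i+p-1})$. Parts (a) and (b) of Theorem 1 apply to such data. The lower bound holds already under the null hypothesis of serial independence.

**Theorem 3.** *Assume the OMv conjecture, and fix $p\geqslant2$ and $m\geqslant0$. The conclusion of Theorem 2 holds when the observations are the windows of a series of independent uniform variables on $[0,1)$.*

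*Proof.* Call values in the first quarter of $[0,1)$ *low*, and values in the last quarter *high*. Cut the second quarter into $4N$ equal slots $E_{a,s}$, and the third into $4N$ equal slots $E'_{b,s}$, ordered as before. Split the series into frames of $2(m+p)+1$ values, with the following types.

- *Entry $(a,b)$:* the centre is in $E_{a,3}$ or $E_{a,1}$, the next value is in $E'_{b,1}$, and the others are low.
- *Row $a$:* the centre is in $E_{a,0}$ or $E_{a,2}$, and the others are high.
- *Column $b$:* the centre is in $E'_{b,0}$ or $E'_{b,2}$, and the others are high.

In each case, the two slots for the centre correspond to the bits $0$ and $1$. Use only frames that lie within one period and avoid its first $p$ indices, so that they affect no window of an earlier period. Select movable centres as in Section 3.2. The types still have probabilities $\Theta(N^{-2})$ and $\Theta(N^{-1})$, so Lemma 1 is unchanged.

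Consider a term $c^*(\boldsymbol X_i,\boldsymbol X_j)c^*(\boldsymbol X_{i'},\boldsymbol X_k)$ that survives $\Delta$. A window contains at most one movable value. Hence $\boldsymbol X_i$ or $\boldsymbol X_{i'}$ contains one, and both windows lie in its frame.

If this is a row frame, it has no value in the third quarter, and the term does not depend on $\eta$. If it is a column frame, it has no value in the second quarter, and the term does not depend on $\xi$. It is therefore an entry frame.

Up to exchanging the two factors, $\boldsymbol X_j$ then contains a movable row value and $\boldsymbol X_k$ a movable column value. For the term to depend on $\xi$, the row value must occupy the same position in $\boldsymbol X_j$ as the entry's centre does in $\boldsymbol X_i$. For it to depend on $\eta$, the column value must occupy the same position in $\boldsymbol X_k$ as the value following the centre does in $\boldsymbol X_{i'}$. All other values in $\boldsymbol X_j$ and $\boldsymbol X_k$ are high, so the two factors are those in the proof of Lemma 2.

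It follows that (5) holds with denominator $2w\lambda^2$. Here $w$ counts the pairs of windows, at most $m$ apart, of which the first contains the centre and the second contains the next value. It depends only on $p$ and $m$, and $w\geqslant1$ because some window contains both values. The argument of Section 3.4 now applies, dividing by $2w\lambda^2$ before rounding. ∎
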